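\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\Nodes}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Dimension-Free Complexity of\\ Stochastic Quadratic Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guigues and Washington proved that their SQDP (Stochastic Quadratic Dynamic Programming) method converges almost surely on multistage stochastic programs with strongly convex costs. We find its rate. With $T$ stages and $M$ realizations per stage, SQDP reaches accuracy $\eps$ in $M^{T-2}\,\mathcal{O}(1/\eps)^{2^{T-1}-1}$ iterations in expectation, whatever the dimension of the states and the probabilities of the realizations. The same holds for Stochastic Dual Dynamic Programming (SDDP). The previous dimension-free bound for a sampled method of this type required a modified algorithm and was exponential in a power of $1/\eps$. We construct instances showing that neither the exponent $2^{T-1}-1$ nor the factor $M^{T-2}$ can be reduced for SQDP. We then introduce a method which passes prices instead of states along the sampled scenario. It needs $\mathcal{O}((1+M+\dots+M^{T-2})/\eps)$ iterations, so that the exponent drops to one for every horizon.
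\end{abstract}

\section{Introduction}

This paper studies the worst-case speed of Stochastic Quadratic Dynamic Programming (SQDP), a decomposition method proposed by Guigues and Washington (2025) for Multistage Stochastic Programs (MSPs) with strongly convex, possibly nonsmooth, costs. SQDP follows the forward and backward passes of Stochastic Dual Dynamic Programming (SDDP), due to Pereira and Pinto (1991), but its cuts are quadratic. Guigues and Washington show that its lower bounds and decisions converge almost surely, as Philpott and Guan (2008) and Girardeau et al.\ (2015) had done for SDDP. They obtain a rate only for the static version of the method.

The complexity of SDDP was studied by Lan (2022), Zhang and Sun (2022), and Lecl\`ere (2026). The last of these gives bounds that are polynomial in the number $T$ of stages under random sampling, but all three give bounds that are exponential in the dimension of the states. Two recent papers remove the dimension using strong convexity, and they are the closest to ours. For \emph{deterministic} problems, Barros et al.\ (2026) prove that dual dynamic programming finds an $\eps$-solution in
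\begin{equation}\label{old}
\mathcal{O}\big(\eps^{-(2^{T-1}-1)}\log(1/\eps)\big)
\end{equation}
iterations, the other parameters being fixed. They ask for a dimension-free bound for SDDP or a variant. Barros and Guigues (2026) give one for a variant, BSDDP, which delays the cuts of a scenario until that scenario is drawn again. Their bound on the expected number of iterations is $\sum_{i=1}^{R}p^{-i}$, where $R$ is of the order of \eqref{old} times the number of scenarios, and $p$ is a product over the stages of the smallest probabilities. As soon as $p<1$, this is exponential in a power of $1/\eps$.

We prove three results. Below, $M$ is the number of realizations per stage, and $\Lambda$ bounds both the error of the initial models and $G^2/\alpha$, where $G$ is a Lipschitz constant and $\alpha$ is the constant of strong convexity.
\begin{itemize}
\item SQDP and SDDP, without modification, need $\mathcal{O}\big(M^{T-2}(c\Lambda/\eps)^{2^{T-1}-1}\big)$ iterations in expectation, with $c$ a universal constant (Theorem~\ref{upper}). This is polynomial in $1/\eps$ and does not involve the probabilities. Coupling constraints are allowed. For $M=1$ the result removes the logarithm from \eqref{old}.
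\item The exponent $2^{T-1}-1$ is exact (Theorem~\ref{lower}), and the factor $M^{T-2}$ is also needed (Proposition~\ref{lowerN}).
\item A new method, PSDDP (Priced SDDP), needs $\mathcal{O}\big((1+M+\dots+M^{T-2})\Lambda/\eps\big)$ iterations (Theorem~\ref{priced}). Like SQDP, it samples one scenario and adds one cut per stage in each iteration, and it stores nothing but cuts. For deterministic problems the bound is $\mathcal{O}(T\Lambda/\eps)$, to be compared with \eqref{old}.
\end{itemize}
Stochastic approximation methods also have dimension-free guarantees, see Lan and Zhou (2021) and Zhang and Jaillet (2025). They do not build lower models of the cost-to-go functions, and our comparisons concern the methods which do.

Section~\ref{sec:msp} describes the problems. Section~\ref{sec:upper} recalls SQDP and states its complexity, which is proved in Appendix~\ref{app}. The hard instances are built in Section~\ref{sec:lower}. PSDDP is stated and analyzed in Section~\ref{sec:priced}, and Section~\ref{sec:conc} lists what remains open.

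\subsection{Definitions and notation}

States lie in Euclidean spaces whose dimensions are arbitrary and may depend on the stage. We write $x(i)$ for the $i$th coordinate of $x$ and $e_i$ for the $i$th unit vector, and $a^+=\max\{a,0\}$. A function $\Psi$ is $\alpha$-convex if $\Psi-\frac{\alpha}{2}\|\cdot\|^2$ is convex. If $\bar x$ minimizes such a function, then $\Psi(x)\ge\Psi(\bar x)+\frac\alpha2\|x-\bar x\|^2$ for all $x$. Throughout, $T\ge2$ and
\[
q=2^{T-1},\qquad N=M^{T-2},\qquad S=1+M+\dots+M^{T-2}.
\]

\section{Strongly convex multistage stochastic programs}\label{sec:msp}

We use the model of Guigues and Washington (2025). The initial state $x_0$ is given and $\X_0=\{x_0\}$. At stage $t$, after observing $\xi_t$, one pays $f_t(x_t,x_{t-1},\xi_t)$ for a decision $x_t$ in
\[
X_t(x_{t-1},\xi_t)=\{x_t\in\X_t:\ g_t(x_t,x_{t-1},\xi_t)\le0,\ A_tx_t+B_tx_{t-1}=b_t\},
\]
where $A_t,B_t,b_t$ are part of $\xi_t$. The expected total cost is to be minimized.

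\medskip\noindent
(H0) $\xi_1$ is deterministic. The vectors $\xi_2,\dots,\xi_T$ are independent, and $\xi_t$ takes the values $\xi_{t1},\dots,\xi_{tM}$ with positive probabilities $p_{t1},\dots,p_{tM}$.

\medskip
With $\Q_{T+1}\equiv0$, the Dynamic Programming equations read
\begin{equation}\label{dp}
\fQ_{tj}(x)=\min_{y\in X_t(x,\xi_{tj})}f_t(y,x,\xi_{tj})+\Q_{t+1}(y),\qquad \Q_t=\sum_jp_{tj}\fQ_{tj},
\end{equation}
with a single index $j$ for $t=1$. The optimal value is $\Q_*=\Q_1(x_0)$. Let $F_{tj}(y,x)$ equal $f_t(y,x,\xi_{tj})$ if $x\in\X_{t-1}$ and $y\in X_t(x,\xi_{tj})$, and $+\infty$ otherwise.

\medskip\noindent
(H1) The sets $\X_t$ are nonempty, convex, and compact. Each $F_{tj}$ is lower semicontinuous and $\alpha_{tj}$-convex, with $\alpha:=\min_{t,j}\alpha_{tj}>0$. The set $X_t(x,\xi_{tj})$ is nonempty for all $x\in\X_{t-1}$.

\medskip
Let $\Nodes_t$ be the set of nodes of stage $t$ in the scenario tree, with $\Nodes_1=\{n_1\}$. Stage $T-1$ has $N$ nodes, and stages $1,\dots,T-1$ have $S$ nodes in all. A node $n$ has a parent $n^-$, a set of children $C(n)$, a transition probability $p_n$, and an unconditional probability $P_n$. The decision at the parent of $n_1$ is always $x_0$. If $n\in\Nodes_t$ carries the realization $\xi_{tj}$, the subscript $n$ stands for $tj$, as in $F_n=F_{tj}$. The optimal decisions, which are unique, are denoted by $x_n^*$.

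Both algorithms below are run under the following assumption.

\medskip\noindent
(H2) The scenarios sampled in the iterations are independent copies of $(\xi_2,\dots,\xi_T)$. Subgradients and multipliers are selected by a fixed rule which does not look at later samples.

\section{Complexity of SQDP}\label{sec:upper}

\subsection{The algorithm}

Let $\Q_t^k$ be the model of $\Q_t$ after $k$ iterations, with $\Q_{T+1}^k\equiv0$. Define $\phi_{tj}^k$ as $\fQ_{tj}$ in \eqref{dp} with $\Q_{t+1}^k$ in place of $\Q_{t+1}$, and let $\phi_t^k=\sum_jp_{tj}\phi_{tj}^k$. The models give the lower bound $L_k=\phi_1^k(x_0)$ and the feasible policy
\[
x_n^k=\mathop{\rm argmin}_y\ F_n(y,x_{n^-}^k)+\Q_{t+1}^k(y),\qquad n\in\Nodes_t,
\]
whose expected cost is denoted by $U_k$.

\medskip\noindent
\textbf{SQDP, Step 1: Initialization.} Choose convex functions $\Q_t^0\le\Q_t$ on $\X_{t-1}$, $t=2,\dots,T$, for instance affine ones. Set $k=0$.

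\smallskip\noindent
\textbf{SQDP, Step 2: Forward pass of iteration $k+1$.} Sample a scenario and compute $x_n^k$ at its nodes of stages $1,\dots,T-1$. We say that these nodes are \emph{visited}.

\smallskip\noindent
\textbf{SQDP, Step 3: Backward pass.} For $t=T,\dots,2$, let $n$ be the visited node of stage $t-1$. Compute a subgradient $\beta_j$ of each $\phi_{tj}^{k+1}$ at $x_n^k$, and set
\begin{equation}\label{cut}
\Cut_t^{k+1}(x)=\sum_jp_{tj}\Big[\phi_{tj}^{k+1}(x_n^k)+\langle\beta_j,x-x_n^k\rangle+\frac{\alpha_{tj}}2\|x-x_n^k\|^2\Big]
\end{equation}
and $\Q_t^{k+1}=\max\{\Q_t^k,\Cut_t^{k+1}\}$. Then increase $k$ by one and return to Step 2.

\medskip
SDDP is obtained by dropping the quadratic term from \eqref{cut}. Partial minimization preserves strong convexity, so $\phi_{tj}^k$ is $\alpha_{tj}$-convex on $\X_{t-1}$ (Guigues and Washington, 2025, Proposition 4.2). By induction, both methods therefore satisfy on $\X_{t-1}$
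\begin{equation}\label{basic}
\Cut_t^{k+1}\le\phi_t^{k+1},\qquad \Q_t^k\le\Q_t^{k+1}\le\Q_t,\qquad \phi_{tj}^k\le\phi_{tj}^{k+1}\le\fQ_{tj}.
\end{equation}

\subsection{The complexity bound}

The last assumption names the constants which enter the bound.

\medskip\noindent
(H3) There are constants $G>0$ and $\Lambda\ge G^2/\alpha$ such that, for all $t\ge2$, $j$, and $k$, the functions $\phi_{tj}^k$ and $\Q_t^k$ are $G$-Lipschitz on $\X_{t-1}$, and $\Q_t-\Q_t^0\le\Lambda$ on $\X_{t-1}$.

\begin{rem}
Guigues and Washington take affine initial models and assume that stage $t$ is feasible from every state within some distance $r>0$ of $\X_{t-1}$. When $f_t$ and $g_t$ are finite convex functions, this implies (H3). Indeed, on the enlarged set the convex functions $\phi_{tj}^k$ lie between the bounded functions $\phi_{tj}^0$ and $\fQ_{tj}$. Their subgradients at points of $\X_{t-1}$ thus have norm at most $(\sup\fQ_{tj}-\inf\phi_{tj}^0)/r$. The quadratic term adds at most $\max_j\alpha_{tj}\,{\rm diam}\,\X_{t-1}$ to the Lipschitz constant of a cut.
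\end{rem}

We measure the error by the expected Bellman residual
\[
\Delta_k=\sum_{t=1}^{T-1}\sum_{n\in\Nodes_t}P_n\big[\phi_{t+1}^k(x_n^k)-\Q_{t+1}^k(x_n^k)\big]^+ .
\]
It controls the three errors treated in the convergence theorem of Guigues and Washington: those of the optimal value, of the models, and of the decisions. The telescoping argument which shows this is known, see Efroni et al.\ (2019) and Lecl\`ere (2026).

\begin{lemma}\label{gap}
We have $L_k\le\Q_*\le U_k\le L_k+\Delta_k$ and, for $t=1,\dots,T-1$,
\[
\sum_{n\in\Nodes_t}P_n\,(\Q_{t+1}-\Q_{t+1}^k)(x_n^k)\le\Delta_k,\qquad \frac\alpha2\sum_nP_n\|x_n^k-x_n^*\|^2\le\Delta_k .
\]
\end{lemma}
\begin{proof}
The inequality $L_k\le\Q_*$ follows from \eqref{basic}. For $m\in\Nodes_s$ we have $F_m(x_m^k,x_{m^-}^k)=\phi_m^k(x_{m^-}^k)-\Q_{s+1}^k(x_m^k)$. Summing over all nodes with weights $P_m$ gives $U_k\le L_k+\Delta_k$. Summing only over the stages $s>t$ shows that the expected cost of the policy in those stages is at most $\sum_{n\in\Nodes_t}P_n\Q_{t+1}^k(x_n^k)+\Delta_k$. That cost is at least $\sum_{n\in\Nodes_t}P_n\Q_{t+1}(x_n^k)$. Finally, strong convexity of the expected total cost gives $\frac\alpha2\sum_nP_n\|x_n^k-x_n^*\|^2\le U_k-\Q_*$.
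\end{proof}

\begin{theorem}[Complexity of SQDP and SDDP]\label{upper}
Let (H0)--(H3) hold, let $0<\eps\le\Lambda$, and let $K$ be an integer with
\begin{equation}\label{K}
K\ \ge\ M^{T-2}\Big(\frac{c\Lambda}{\eps}\Big)^{2^{T-1}-1},
\end{equation}
where $c$ is a universal constant ($c=2^{34}$ is admissible). Then SQDP and SDDP satisfy the following.
\begin{itemize}
\item[(i)] $\frac1K\sum_{k=K}^{2K-1}\E[\Delta_k]\le\eps$, and $\E[\Q_*-L_k]\le\eps$ for all $k\ge2K$.
\item[(ii)] The first index $\tau$ with $\Delta_\tau\le2\eps$ satisfies $\mathbb{P}(\tau\ge2sK)\le2^{-s}$ for all integers $s\ge0$. In particular, $\E[\tau]\le4K$.
\end{itemize}
\end{theorem}

Appendix~\ref{app} contains the proof. It studies windows of iterations in which the lower bound hardly increases, and goes down the tree one stage at a time. Each node only has to be visited once, in a window whose length is adapted to the probability of that node. No prescribed succession of scenarios has to occur.

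\begin{rem}\label{BG}
Barros and Guigues (2026) work with a different class. There are no coupling constraints, and $f_t$ is jointly convex, $\alpha$-convex in $x_t$ only, and $G$-Lipschitz in $x_{t-1}$. Theorem~\ref{upper} holds for SDDP on this class too. Its proof uses strong convexity only through inequality \eqref{growth}, which is immediate there.
\end{rem}

\section{Lower bounds for SQDP}\label{sec:lower}

In both instances of this section, $x_0=0$, $\X_T=\{0\}$, the initial models are zero, and
\begin{equation}\label{form}
f_t=\tfrac14\|x_t\|^2+\tfrac14\|x_{t-1}\|^2+h_t,
\end{equation}
with $h_t\ge0$ convex and piecewise affine. Thus $\alpha_{tj}=\alpha=1/2$. We use the increasing radii $r_t=(1+t/T)/(2T)\le1/T$, so that each stage is feasible from a neighborhood of $\X_{t-1}$, as Guigues and Washington require.

\subsection{Dependence on the accuracy}

\begin{theorem}[Sharpness of the exponent]\label{lower}
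Let $T\ge3$ and $0<\eps\le1/(50T)$. There is a deterministic problem satisfying (H0)--(H3) with $\alpha=1/2$, $G=5$, and $\Lambda=50$, on which SQDP has
\[
\Q_*-L_k>\eps\quad\text{and}\quad U_k-\Q_*>\eps\qquad\text{for all }k\le\Big(\frac1{75\eps}\Big)^{2^{T-1}-1}.
\]
\end{theorem}

As in the classical examples of Nemirovski and Yudin (1983), each iteration discovers one new coordinate. The first-stage decision moves by a tiny amount $\delta$ per iteration, and each later stage answers a move of its incoming state by a move whose size is the square root. At the last stage the move is large enough to hide every affine piece of the cost except one, and that piece raises the lower bound by only $\mathcal{O}(T\delta^2)$.

\begin{proof}
\emph{The instance.} Put
\[
\eta=25\eps\le\frac1{2T},\qquad \eta_t=\eta^{2^{T-1-t}}\ \ (1\le t\le T-1),\qquad \delta=\eta_1,\qquad d=\Big\lfloor\frac{\eta}{2T\delta^2}\Big\rfloor .
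\]
Then $\eta_{t-1}=\eta_t^2$, $\delta^2=\eta^q$, $\delta\le\eta/2$, and $d\ge36$. Hence
\begin{equation}\label{sizes}
\frac{\eta}{4T}\le d\delta^2\le\frac{\eta}{2T},\qquad \delta\sqrt d\le\frac1{2T}.
\end{equation}
For $z\in\R^d$ and $1\le i,l\le d$ define
\[
u_0(z)=0,\qquad u_i(z)=\delta-z(i),\qquad a_l(z)=u_{l-1}(z)+T\delta\sum_{i\le l}u_i(z).
\]
The first decision is $x_1=z_1\in\X_1=[0,\delta]^d$, and $h_1=0$. We write $y_1(l)$ for $u_l(z_1)-u_{l-1}(z_1)$. This is only an abbreviation, and $y_1$ is not part of $x_1$. For $2\le t\le T-1$ the decision is $x_t=(z_t,y_t)\in\R^d\times\R^d$, with
\[
\X_t=\Big\{(z,y):\ \|z\|\le r_t,\ y\ge0,\ \sum_ly(l)\le1\Big\}
\]
and the coupling constraint $z_t=z_{t-1}$. The costs are \eqref{form} with
\begin{align*}
h_t&=\max\Big\{0,\ \max_l\,[y_{t-1}(l)-\eta_ty_t(l)]\Big\}\qquad(2\le t\le T-1),\\
h_T&=\max\Big\{0,\ \max_l\,[a_l(z_{T-1})+y_{T-1}(l)]\Big\}.
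\end{align*}
Assumptions (H0)--(H2) clearly hold.

\smallskip
\emph{Assumption (H3).} Regard $\phi_t^k-\frac14\|x_{t-1}\|^2$ as a function of $(z,y)=(z_{t-1},y_{t-1})$ on $\{\|z\|<r_t\}\times\R^d$. We claim that it is $1$-Lipschitz in $y$ and $G_t$-Lipschitz in $z$, where $G_t=\frac32+\frac{T-t}T\le\frac52$. For $t=T$ this follows from $\|\nabla a_l\|\le1+T\delta\sqrt d\le\frac32$. Suppose it holds for $t+1$. Each cut for $\Q_{t+1}$ is then $\frac14\|x\|^2$ plus an affine function which is $G_{t+1}$-Lipschitz in $z$. So $\frac14\|x\|^2+\Q_{t+1}^k(x)$ is $G_t$-Lipschitz in $z$ on $\X_t$. Since $h_t$ is $1$-Lipschitz in $y_{t-1}$, minimizing over $y_t$ gives the claim for $t$.

The map $z_1\mapsto y_1$ is $2$-Lipschitz, and the gradient of $\frac14\|x\|^2$ has norm at most $\frac12$ on $\X_1$ and at most $1$ on the other sets. Thus $G=5$ is admissible. Choosing $y_s=0$ at all stages $s\ge t$, and using $a_l(z)\le\frac32\|z-(\delta,\dots,\delta)\|\le1$, we find $\Q_t\le4$. Thus $\Lambda=50$ is admissible.

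\smallskip
\emph{The iterates.} Let $z^k=\delta(e_1+\dots+e_k)$, with $z^0=0$. The tangent of $\frac12\|z\|^2$ at $z^{l-1}$ is
\[
\sigma_l(z)=\tfrac12(l-1)\delta^2-\delta\sum_{i<l}u_i(z).
\]
Set $a_{t,l}=a_l+(T-1-t)\sigma_l$. At $z^{k-1}$ we have $u_i=0$ for $i<k$ and $u_i=\delta$ for $i\ge k$. Hence, for $1\le k\le d$,
\begin{equation}\label{order}
\begin{gathered}
a_{t,k}(z^{k-1})>0,\qquad 0\le a_{t,l}(z^{k-1})<a_{t,k}(z^{k-1})\quad\text{for }l<k,\\
a_l(z^{k-1})\le\delta+Td\delta^2\le\eta\quad\text{for all }l .
\end{gathered}
\end{equation}
We prove by induction on $k=1,\dots,d$ that the trial points and cuts of iteration $k$ are
\begin{equation}\label{run}
z_t=z^{k-1},\quad y_t=\eta_te_k,\qquad \Cut_{t+1}^k(x_t)=\tfrac14\|x_t\|^2+a_{t,k}(z_t)+y_t(k)\qquad(1\le t\le T-1).
\end{equation}

\emph{First stage.} With the zero model, the first stage selects $z^0$. Suppose that the cuts of iterations $1,\dots,i$ are as in \eqref{run}, where $1\le i\le d$. For $l\le i$,
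\[
\tfrac14\|z\|^2+\Cut_2^l(z)=\tfrac12\|z\|^2+2\delta\sum_{j<l}u_j(z)+(1+T\delta)u_l(z)+\tfrac12(T-2)(l-1)\delta^2 .
\]
For $l=i$ this separable function is minimized over $[0,\delta]^d$ at $z^i$. At that point $\Cut_2^i$ is nonnegative and is the largest cut. So the first stage selects $z^i$, and
\begin{equation}\label{LB}
L_i=\tfrac12i\delta^2+\tfrac12(T-2)(i-1)\delta^2 .
\end{equation}
In particular, iteration $k$ starts with $z_1=z^{k-1}$, for which $y_1=\eta_1e_k$.

\emph{Forward pass.} Let $2\le t\le T-1$, with $z_{t-1}=z^{k-1}$ and $y_{t-1}=\eta_t^2e_k$. As a function of $y=y_t\ge0$, we have $h_t=\eta_t(\eta_t-y(k))^+$. For $k=1$ the objective is $\frac14\|y\|^2+h_t$ plus a constant. For $k\ge2$, by \eqref{order}, it is a constant plus
\[
\tfrac12\|y\|^2+\eta_t(\eta_t-y(k))^++\max_{l<k}\,[a_{t,l}(z^{k-1})+y(l)] .
\]
In both cases the minimizer is $y=\eta_te_k$.

\emph{Backward pass.} At the trial point, piece $k$ of $h_T$ exceeds $\eta$, and by \eqref{order} no other piece does. So $\phi_T^k$ coincides near that point with the function $\Cut_T^k$ of \eqref{run}, which is therefore the cut.

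Now let $2\le t\le T-1$, suppose that $\Cut_{t+1}^k$ is as in \eqref{run}, and write $z=z_{t-1}$. Keep only piece $k$ of $h_t$ and cut $k$ of $\Q_{t+1}^k$. This bounds the objective defining $\phi_t^k(x_{t-1})$ from below by
\[
\Big[\tfrac14\|x_{t-1}\|^2+\tfrac12\|z\|^2+a_{t,k}(z)+y_{t-1}(k)\Big]+\tfrac12\|y_t\|^2+(1-\eta_t)y_t(k).
\]
The terms outside the bracket are nonnegative and vanish at $y_t=0$. For $y_t=0$ and $x_{t-1}$ at the trial point, the piece and the cut that we kept are strictly the largest, by \eqref{order} and $y_{t-1}=\eta_{t-1}e_k$. Hence $\phi_t^k$ equals the bracket in a neighborhood of the trial point, and its subgradient there is unique. Formula \eqref{cut} replaces $\frac12\|z\|^2$ by $\sigma_k(z)$ and keeps the rest of the bracket. As $a_{t,k}+\sigma_k=a_{t-1,k}$, this completes the proof of \eqref{run}.

\smallskip
\emph{The errors.} For $1\le k\le d/2$, relations \eqref{LB} and \eqref{sizes} give
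\[
\Q_*-L_k\ge L_d-L_k=\tfrac12(T-1)(d-k)\delta^2\ge\frac{(T-1)\eta}{16T}\ge\frac{\eta}{24}>\eps,
\]
and $L_0\le L_1$ covers $k=0$. The decisions $z_t=z^d$, $y_t=0$ make every $h_t$ vanish, so $\Q_*\le\frac12(T-1)d\delta^2\le\eta/4$. For $k<d$ the policy pays $h_T\ge\eta$, so $U_k-\Q_*\ge3\eta/4>\eps$. Finally, $8T\le3^{q-1}$ gives $d/2\ge\eta^{1-q}/(8T)\ge(75\eps)^{1-q}$.
\end{proof}

\begin{rem}
Moving $\frac14\|x_{t-1}\|^2$ from stage $t$ to stage $t-1$ turns the cuts \eqref{run} into affine cuts for the costs $\frac12\|x_t\|^2+h_t$. Since $G_t<3$, the constraint $z_t=z_{t-1}$ can be replaced by the exact penalty $3\|z_t-z_{t-1}\|$. The resulting problem belongs to the class of Barros et al.\ (2026). Their multi-cut method, initialized at the trial points of our first iteration, goes through the same points as above. So the exponent in \eqref{old} is also exact.
\end{rem}

\subsection{Dependence on the scenario tree}

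\begin{prop}\label{lowerN}
Let $T\ge3$ and $M\ge2$. There is a problem satisfying (H0)--(H3) with $\alpha=1/2$, $G=5$, and $\Lambda=50$, on which every run of SQDP has $\Q_*-L_k\ge1/(4T)$ for all $k\le N/2-1$. The same inequality holds for any method whose $k$th iteration adds to the model of each $\Q_t$ one minorant of $\phi_t^k$ on $\X_{t-1}$ with constant Hessian between $0$ and $\alpha I$.
\end{prop}
\begin{proof}
Let $\theta=1/(2T)$ and $\X_1=\{\theta\}$. For $2\le t\le T-1$, let $\X_t$ be the ball of radius $r_t$ in $\R^{M^{t-1}}$, and let realization $j$, of probability $1/M$, impose $x_t=x_{t-1}\otimes e_j$. Take $h_T=\max\{0,\max_ix_{T-1}(i)\}$ and all other $h_t$ equal to zero. The map $x\mapsto x\otimes e_j$ is an isometry, so (H3) is checked as in the previous proof.

There is only one feasible policy, and under it $x_{T-1}$ is uniform on $\{\theta e_1,\dots,\theta e_N\}$. Since $\Q_t^k\le\phi_t^k$ for all $t$, the difference $\Q_*-L_k$ is at least the mean of $\Q_T-\Q_T^k$ over these $N$ points. Split the points into at most $k+1$ groups according to the cut $\Cut$, possibly the initial one, which attains $\Q_T^k$. Consider a group of $s$ points with barycenter $\bar x$. The function $\Q_T-\Cut-h_T$ is convex, so the mean of $\Q_T-\Cut$ over the group is at least
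\[
\theta+(\Q_T-\Cut-h_T)(\bar x)\ge\theta-\theta/s .
\]
Summing over the groups gives $\Q_*-L_k\ge\theta(1-(k+1)/N)$.
\end{proof}

\section{PSDDP: a method with complexity $\mathcal{O}(1/\eps)$}\label{sec:priced}

In the instance of Theorem~\ref{lower}, an improvement of the model at one stage reaches the preceding stage only after being squared. To avoid this loss, we let the forward pass tell each node which combination of cuts its parent relies on. The backward pass then improves that very combination.

Several ingredients are borrowed. Cuts obtained by relaxing a copy of the state appear in Zou et al.\ (2019), augmented Lagrangian cuts in Ahmed et al.\ (2022), and Lipschitz regularization in Zhang and Sun (2022). Prices serve as states in the dual SDDP methods of Lecl\`ere et al.\ (2020) and Guigues et al.\ (2023).

After adding constants, we may assume that all $F_{tj}$ are nonnegative. We replace (H3) by an assumption on the problem alone.

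\medskip\noindent
(H3$'$) There are constants $G>0$ and $\Lambda\ge G^2/\alpha$ such that, for all $t\ge2$ and $j$, the function $\fQ_{tj}$ is $G$-Lipschitz on $\X_{t-1}$, and $\Q_t\le\Lambda$ on $\X_{t-1}$.

\subsection{The algorithm}

The method uses $\alpha$ and $G$. It stores affine functions $\Cut_{tj}^i$, and its models are
\[
\Q_t^k=\max_{0\le i\le k}\ \sum_jp_{tj}\Cut_{tj}^i .
\]
The symbols $\phi_{tj}^k$ and $L_k$ keep their meaning.

\medskip\noindent
\textbf{PSDDP, Step 1: Initialization.} Set $\Cut_{tj}^0\equiv0$ for all $t,j$, and $k=0$.

\smallskip\noindent
\textbf{PSDDP, Step 2: Forward pass of iteration $k+1$.} Sample a scenario and set $\ell_{n_1}\equiv0$. For $t=1,\dots,T-1$, at the visited node $n\in\Nodes_t$, compute the solution $(y_n,z_n)$ of
\begin{equation}\label{fwd}
v_n=\min_{y,z}\ F_n(y,z)-\ell_n(z)+\Q_{t+1}^k(y).
\end{equation}
Let $\mu_0,\dots,\mu_k$ be optimal multipliers of the cuts in this problem. Pass to each child $m$ of $n$ the affine function $\ell_m=\sum_i\mu_i\Cut_m^i$, whose slope $\lambda_m$ is the price of the incoming state.

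\smallskip\noindent
\textbf{PSDDP, Step 3: Backward pass.} For $t=T,\dots,2$, let $n$ be the visited node of stage $t-1$. For each $m\in C(n)$ put $\Psi_m(x)=\min_{z\in\X_{t-1}}\{\phi_m^{k+1}(z)+G\|x-z\|\}$, compute the solution $\hat x_m$ of
\begin{equation}\label{bwd}
w_m=\min_x\ \Psi_m(x)-\ell_m(x)+\frac\alpha2\|x-y_n\|^2,
\end{equation}
and store
\[
\Cut_m^{k+1}(x)=\Psi_m(\hat x_m)+\langle\lambda_m-\alpha(\hat x_m-y_n),\,x-\hat x_m\rangle .
\]
Then increase $k$ by one and return to Step 2.

\medskip
Problem \eqref{bwd} is a single convex stage problem in the decision and two copies $x,z$ of the incoming state. An iteration thus solves as many stage problems as an iteration of SQDP.

The function $\Psi_m$ is convex and $G$-Lipschitz on the whole space. The optimality condition of \eqref{bwd} says that $\Cut_m^{k+1}$ is one of its tangents. Hence each $\Cut_{tj}^i$ has slope of norm at most $G$ and lies below $\phi_{tj}^i$ on $\X_{t-1}$. It follows that $\Q_t^k\le\Q_t$, that $\|\lambda_m\|\le G$, and that $\ell_m\le\phi_m^k$ on $\X_{t-1}$ for $m\in\Nodes_t$, $t\ge2$.

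\subsection{Complexity analysis of PSDDP}

Fix $k$. For the analysis only, carry out Step 2 at every node, the leaves included. This defines $\ell_n,y_n,z_n,v_n$ on the whole tree as functions of the first $k$ samples. We have $v_{n_1}=L_k$, and $v_m\ge0$ at the other nodes. Define
\[
\widehat U_k=\sum_nP_nF_n(y_n,z_n)+G\sum_{m\ne n_1}P_m\|y_{m^-}-z_m\| .
\]

\begin{theorem}[Complexity of PSDDP]\label{priced}
Let (H0)--(H2) and (H3$'$) hold.
\begin{itemize}
\item[(i)] For every $k$, the first-stage decision $y_{n_1}$ is feasible, and
\[
L_k\le\Q_*\le f_1(y_{n_1},x_0,\xi_1)+\Q_2(y_{n_1})\le\widehat U_k,\qquad \frac\alpha2\sum_nP_n\|y_n-x_n^*\|^2\le\Q_*-L_k .
\]
\item[(ii)] For every $K\ge1$,
\[
\E[\Q_*-L_K]\le\frac{17S\Lambda}{K},\qquad \frac1K\sum_{k=K}^{2K-1}\E[\widehat U_k-L_k]\le\frac{17S\Lambda}{K}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $n\in\Nodes_t$ let $\bar\ell_n=\sum_{m\in C(n)}p_m\ell_m$, which is zero at a leaf. The multipliers $\mu_i$ are nonnegative, sum to one, and are supported on the cuts active at $y_n$. So $\bar\ell_n\le\Q_{t+1}^k$, with equality at $y_n$. Moreover $(y_n,z_n)$ remains optimal in \eqref{fwd} when $\Q_{t+1}^k$ is replaced by $\bar\ell_n$. By strong convexity, for all $(y,z)$,
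\begin{equation}\label{star}
F_n(y,z)-\ell_n(z)+\bar\ell_n(y)\ \ge\ v_n+\frac\alpha2\|y-y_n\|^2+\frac\alpha2\|z-z_n\|^2 .
\end{equation}

(i) Feasibility holds because $z_{n_1}=x_0$. By \eqref{dp} and (H3$'$),
\[
\fQ_n(z_n)\le F_n(y_n,z_n)+\Q_{t+1}(y_n)\le F_n(y_n,z_n)+\sum_{m\in C(n)}p_m\big[\fQ_m(z_m)+G\|y_n-z_m\|\big].
\]
Iterating this from $n_1$ to the leaves gives the bound by $\widehat U_k$. For the last inequality, sum \eqref{star} at $(y,z)=(x_n^*,x_{n^-}^*)$ with weights $P_n$. The affine terms cancel, and $\sum_nP_nv_n\ge L_k$.

(ii) For $m\in C(n)$ put
\[
\gamma_m=G\|y_n-z_m\|-\langle\lambda_m,y_n-z_m\rangle .
\]
The function $\Q_{t+1}$ is $\alpha$-convex and $G$-Lipschitz on $\X_t$. Comparing its values at two points at distance $D$ and at their midpoint gives $\alpha D^2/8\le GD/2$. So $\X_t$ has diameter at most $4G/\alpha$, and $0\le\gamma_m\le8\Lambda$. Summing the identities $F_n(y_n,z_n)=v_n+\ell_n(z_n)-\bar\ell_n(y_n)$ gives
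\begin{equation}\label{gap2}
\widehat U_k-L_k=\sum_{n\notin\Nodes_T}P_n\rho_n,\qquad\text{where }\rho_n=\sum_{m\in C(n)}p_m(v_m+\gamma_m).
\end{equation}

We now bound the progress of iteration $k+1$. Let $\Gamma_n=\sum_{m\in C(n)}p_mw_m$ at the $T-1$ visited nodes, and $\Gamma_n=0$ elsewhere. We claim that, for every $n\in\Nodes_t$ and $z\in\X_{t-1}$,
\begin{equation}\label{lift}
\phi_n^{k+1}(z)-\ell_n(z)\ \ge\ v_n+\Gamma_n+\frac\alpha2\|z-z_n\|^2 .
\end{equation}
If $n$ is not visited, this follows from \eqref{star} and $\Q_{t+1}^{k+1}\ge\bar\ell_n$. Suppose that $n$ is visited. For $m\in C(n)$, the function $\Cut_m^{k+1}-\ell_m+\frac\alpha2\|\cdot-y_n\|^2$ is minimal at $\hat x_m$, where it equals $w_m$. Hence
\[
\Q_{t+1}^{k+1}(y)\ge\Gamma_n+\bar\ell_n(y)-\frac\alpha2\|y-y_n\|^2 .
\]
Combining this with \eqref{star} and minimizing over $y$ proves \eqref{lift}.

Let $m$ be a child of a visited node $n$, and let $\|\lambda\|\le G$. In \eqref{bwd}, use $G\|x-z\|\ge\langle\lambda,x-z\rangle$ and then \eqref{lift} at $m$. This gives
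\begin{align*}
w_m&\ge v_m+\Gamma_m+\min_{x,z}\Big\{\frac\alpha2\|z-z_m\|^2+\frac\alpha2\|x-y_n\|^2+\langle\lambda-\lambda_m,x-z\rangle\Big\}\\
&=v_m+\Gamma_m+\langle\lambda-\lambda_m,y_n-z_m\rangle-\frac1\alpha\|\lambda-\lambda_m\|^2 .
\end{align*}
Choose $\lambda^*$ of norm $G$ with $\langle\lambda^*,y_n-z_m\rangle=G\|y_n-z_m\|$, and take $\lambda=\lambda_m+s(\lambda^*-\lambda_m)$ with $s=\gamma_m/(8\Lambda)\in[0,1]$. Then
\[
w_m\ge v_m+\Gamma_m+s\gamma_m-4s^2\Lambda=v_m+\Gamma_m+\frac{\gamma_m^2}{16\Lambda}.
\]
Taking $z=y_n$ in the problems \eqref{fwd} of the children shows that $\bar v:=\sum_mp_mv_m$ satisfies $0\le\bar v\le(\phi_{t+1}^k-\Q_{t+1}^k)(y_n)\le\Lambda$. With $\bar\gamma=\sum_mp_m\gamma_m$, the Jensen and Cauchy--Schwarz inequalities yield
\[
\Gamma_n-\sum_{m\in C(n)}p_m\Gamma_m\ \ge\ \frac{\bar v^2}{\Lambda}+\frac{\bar\gamma^2}{16\Lambda}\ \ge\ \frac{\rho_n^2}{17\Lambda}.
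\]
Multiply by $P_n$ and sum along the sampled scenario. With \eqref{lift} at $n_1$, we obtain
\[
L_{k+1}-L_k\ \ge\ \Gamma_{n_1}\ \ge\ \frac1{17\Lambda}\sum_{n\text{ visited}}P_n\rho_n^2 .
\]
Given the first $k$ samples, a node $n\notin\Nodes_T$ is visited with probability $P_n$. There are $S$ such nodes, so \eqref{gap2} gives $\sum_nP_n^2\rho_n^2\ge(\widehat U_k-L_k)^2/S$. Writing $R_k=\E[\Q_*-L_k]$ and $A=17S\Lambda$, we conclude that
\begin{equation}\label{rec}
R_k-R_{k+1}\ \ge\ \frac1A\big(\E[\widehat U_k-L_k]\big)^2\ \ge\ \frac{R_k^2}A .
\end{equation}
This recursion is familiar from bundle methods, see Teo et al.\ (2010). It gives $1/R_{k+1}\ge1/R_k+1/A$ as long as $R_{k+1}>0$, hence $R_K\le A/K$. Summing the first inequality of \eqref{rec} over $K\le k<2K$ and using Cauchy--Schwarz bounds the average gap by $\sqrt{AR_K/K}\le A/K$.
\end{proof}

For $M\ge2$ we have $S\le2N$. By Proposition~\ref{lowerN}, the dependence on $M$ in Theorem~\ref{priced} is therefore optimal, for fixed $T$, among the methods considered in that proposition.

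\begin{rem}
Suppose that there are no coupling constraints and that $f_t$ is $G$-Lipschitz in $x_{t-1}$. Then $(y_n)$ is a feasible policy of cost at most $\widehat U_k$. In this case strong convexity can be dispensed with. Let $D$ bound the diameters of the sets $\X_t$, fix $\bar x_t\in\X_t$, and add $\frac\alpha2(\|x_t-\bar x_t\|^2+\|x_{t-1}-\bar x_{t-1}\|^2)$ to the convex cost $f_t$, with $\alpha=\eps/(TD^2)$. This changes the cost of any policy by at most $\eps$. For small $\eps$, Theorem~\ref{priced} then gives the complexity $\mathcal{O}(STG^2D^2/\eps^2)$. This applies in particular to the whole class of Remark~\ref{BG}.
\end{rem}

\section{Conclusion and open questions}\label{sec:conc}

We showed that the dimension-free complexity of SQDP has exponent exactly $2^{T-1}-1$ in $1/\eps$ for $T\ge3$, and that sampling multiplies the bound only by $M^{T-2}$. The large exponent is a property of the algorithm and not of the problems, since PSDDP has exponent one.

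Our two lower bounds use different instances, and we do not know whether a single instance attains the product in \eqref{K}. The instance of Theorem~\ref{lower} has a dimension of the order of the number of iterations, and it would be useful to know how small that dimension can be. We made no attempt to optimize the constant $c$, and we do not claim that the rate of PSDDP is optimal in $\eps$. Its numerical performance remains to be tested.

\begin{thebibliography}{99}
\bibitem{acc} S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. \emph{Math. Program.} 191, 2022.
\bibitem{bg} P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.
\bibitem{bglm} P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.
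\bibitem{emgm} Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. \emph{NeurIPS}, 2019.
\bibitem{glp} P. Girardeau, V. Lecl\`ere, and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. \emph{Math. Oper. Res.} 40, 2015.
\bibitem{gsc} V. Guigues, A. Shapiro, and Y. Cheng. Duality and sensitivity analysis of multistage linear stochastic programs. \emph{European J. Oper. Res.} 308, 2023.
\bibitem{gw} V. Guigues and A. Washington. Stochastic Quadratic Dynamic Programming. arXiv:2506.07314, 2025.
\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.} 191, 2022.
\bibitem{lz} G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. \emph{Math. Program.} 187, 2021.
\bibitem{lec} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
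\bibitem{lcclp} V. Lecl\`ere, P. Carpentier, J.-P. Chancelier, A. Lenoir, and F. Pacaud. Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pp} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Program.} 52, 1991.
\bibitem{pg} A. B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. \emph{Oper. Res. Lett.} 36, 2008.
\bibitem{tvsl} C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{zj} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
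\bibitem{zs} S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Math. Program.} 196, 2022.
\bibitem{zas} J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. \emph{Math. Program.} 175, 2019.
\end{thebibliography}

\appendix

\section{Complexity analysis of SQDP}\label{app}

We prove Theorem~\ref{upper} through four lemmas. First increase $G$ to $\sqrt{\alpha\Lambda}$. Then measure states in units of $G/\alpha$ and costs in units of $\Lambda$. In this way we may assume that
\[
G=\alpha=\Lambda=1 .
\]

The initial model $\Q_t^0$ need not lie below $\phi_t^k$, so we introduce $\psi_t^k=\max\{\Q_t^0,\phi_t^k\}$. These functions are $1$-Lipschitz on $\X_{t-1}$ and nondecreasing in $k$. For $n\in\Nodes_t$ with $t\le T-1$, relations \eqref{cut} and \eqref{basic} give $\Q_{t+1}^k\le\psi_{t+1}^k\le\Q_{t+1}$, and
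\begin{equation}\label{tight}
\Q_{t+1}^{k+1}(x_n^k)=\psi_{t+1}^{k+1}(x_n^k)\qquad\text{if iteration $k+1$ visits $n$.}
\end{equation}
Let $\omega_n^k=(\psi_{t+1}^k-\phi_{t+1}^k)(x_n^k)$. Since $\Q_{t+1}-\phi_{t+1}^k\le\sup(\Q_{t+2}-\Q_{t+2}^k)\le1$, we have $0\le\omega_n^k\le1$.

For such a node $n$ and integers $k,l\ge0$, define
\begin{align*}
D_n(k,l)&=\max_{0\le i\le l}\|x_n^{k+i}-x_n^k\|,\\
Y_n(k,l)&=\phi_n^{k+l}(x_{n^-}^k)-\phi_n^k(x_{n^-}^k)+2D_{n^-}(k,l),\\
Z_n(k,l)&=\psi_{t+1}^{k+l}(x_n^k)-\Q_{t+1}^k(x_n^k)+4D_n(k,l),
\end{align*}
with $D_{n^-}=0$ for $n=n_1$. All three quantities are nonnegative and are determined by the first $k+l$ samples. Note that
\begin{equation}\label{ends}
Y_{n_1}(k,l)=L_{k+l}-L_k,\qquad \Delta_k\le\sum_{t=1}^{T-1}\sum_{n\in\Nodes_t}P_nZ_n(k,0).
\end{equation}

The first lemma says that $Y_n$ controls the motion of the decision and of the model at $n$. For problems without coupling constraints, inequality \eqref{growth} in its proof is also a basic step in Barros et al.\ (2026) and in Barros and Guigues (2026).

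\begin{lemma}\label{stab}
For $n\in\Nodes_t$, $t\le T-1$, and $0\le i\le l$,
\[
\tfrac12\|x_n^{k+i}-x_n^k\|^2+(\Q_{t+1}^{k+i}-\Q_{t+1}^k)(x_n^{k+i})\le Y_n(k,l).
\]
\end{lemma}
\begin{proof}
Write $(y,x)=(x_n^k,x_{n^-}^k)$ and $(y',x')=(x_n^{k+i},x_{n^-}^{k+i})$, and let $H=F_n(y',x')+\Q_{t+1}^k(y')$. For $0<s<1$, Lipschitz continuity of $\phi_n^k$ and strong convexity give
\[
\phi_n^k(x)-s\|x'-x\|\le\phi_n^k(x+s(x'-x))\le(1-s)\phi_n^k(x)+sH-\tfrac12s(1-s)\|y'-y\|^2 .
\]
Subtract $\phi_n^k(x)$, divide by $s$, and let $s\to0$. This gives
\begin{equation}\label{growth}
H\ge\phi_n^k(x)+\tfrac12\|y'-y\|^2-\|x'-x\| .
\end{equation}
On the other hand,
\[
H+(\Q_{t+1}^{k+i}-\Q_{t+1}^k)(y')=\phi_n^{k+i}(x')\le\phi_n^{k+l}(x)+\|x'-x\| .
\]
The two inequalities give the result.
\end{proof}

Next, one visit to $n$ after the end of a window allows us to bound $Z_n$ on that window.

\begin{lemma}\label{visit}
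If $n\in\Nodes_t$, $t\le T-1$, and $h\ge1/P_n$ is an integer, then
\[
\E[Z_n(k,l)]\le20\,\E\Big[\sqrt{Y_n(k,l+h)}\Big].
\]
\end{lemma}
\begin{proof}
Let $k'=k+l+h$, $D=D_n(k,l+h)$, $Y=Y_n(k,l+h)$, and $J=(\Q_{t+1}^{k'}-\Q_{t+1}^k)(x_n^{k'})$. Lemma~\ref{stab} gives $D\le\sqrt{2Y}$ and $J\le Y$. As $0\le J\le1$, we also have $J\le\sqrt Y$.

Suppose that iteration $i+1$ visits $n$ for some $i$ with $k+l\le i<k'$. By monotonicity, \eqref{tight}, and $\|x_n^i-x_n^{k'}\|\le2D$,
\[
\psi_{t+1}^{k+l}(x_n^k)\le\psi_{t+1}^{i+1}(x_n^i)+D=\Q_{t+1}^{i+1}(x_n^i)+D\le\Q_{t+1}^{k'}(x_n^{k'})+3D .
\]
Also $\Q_{t+1}^k(x_n^k)\ge\Q_{t+1}^k(x_n^{k'})-D$. Hence $Z_n(k,l)\le J+8D\le(1+8\sqrt2)\sqrt Y$.

Such a visit has probability $1-(1-P_n)^h\ge1-e^{-1}$. This event depends only on the samples $k+l+1,\dots,k'$, so it is independent of $Z_n(k,l)$. Therefore $(1-e^{-1})\E[Z_n(k,l)]\le(1+8\sqrt2)\E[\sqrt Y]$, and $(1+8\sqrt2)/(1-e^{-1})<20$.
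\end{proof}

We now average over the start of the window. Fix $K\ge1$, let $R_K=\E[\Q_*-L_K]$, and define
\[
\bar Y_t(l)=\frac1K\sum_{k=K}^{2K-1}\sum_{n\in\Nodes_t}P_n\E[Y_n(k,l)],\qquad \bar\Delta_K=\frac1K\sum_{k=K}^{2K-1}\E[\Delta_k].
\]
Define $\bar Z_t(l)$ like $\bar Y_t(l)$, with $Z_n$ in place of $Y_n$. The third lemma passes from one stage to the next.

\begin{lemma}\label{down}
We have $\bar Y_1(l)\le lR_K/K$, and $\bar Y_{t+1}(l)\le\bar Z_t(l)+\min\{1,l/K\}$ for $1\le t\le T-2$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{ends} and
\[
\sum_{k=K}^{2K-1}(L_{k+l}-L_k)=\sum_{i=0}^{l-1}(L_{2K+i}-L_{K+i})\le l(\Q_*-L_K).
\]
For the second, let $n\in\Nodes_t$ and $D=D_n(k,l)$. Then
\begin{align*}
\phi_{t+1}^{k+l}(x_n^k)&\le\phi_{t+1}^{k+l}(x_n^{k+l})+D\le\psi_{t+1}^{k+l}(x_n^k)-\omega_n^{k+l}+2D,\\
\phi_{t+1}^k(x_n^k)&=\psi_{t+1}^k(x_n^k)-\omega_n^k\ge\Q_{t+1}^k(x_n^k)-\omega_n^k .
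\end{align*}
Hence $\sum_{m\in C(n)}p_mY_m(k,l)\le Z_n(k,l)+\omega_n^k-\omega_n^{k+l}$. The average of $\omega_n^k-\omega_n^{k+l}$ over $K\le k<2K$ is at most $1$. By the same telescoping as above, it is also at most $l/K$.
\end{proof}

The last lemma solves the resulting recursion. Nodes of small probability need long windows, but their total weight is small enough to compensate.

\begin{lemma}\label{window}
Let $\nu=N/K\le1$, and let $R$ satisfy $\max\{R_K,\nu^{1/(q-1)}\}\le R\le1$. Put $\theta_t=(\nu R)^{2^{-t}}$ and $C_0=2^{15}$. Then $\bar\Delta_K\le C_0\sum_{t=1}^{T-1}\theta_t$.
\end{lemma}
\begin{proof}
By \eqref{ends}, it is enough to prove that
\begin{equation}\label{ind}
\bar Z_t(l)\le C_0\,\theta_t\,(1+l/N)^{2/3}\qquad\text{for all }l\ge0\text{ and }1\le t\le T-1 .
\end{equation}
For $t=1$, Lemma~\ref{visit} with $h=1$, Jensen's inequality, and Lemma~\ref{down} give
\[
\bar Z_1(l)\le20\sqrt{(l+1)R/K}\le20\,\theta_1(1+l/N)^{1/2}.
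\]

Let $2\le t\le T-1$ and assume \eqref{ind} for $t-1$. Here $q\ge4$, so $R\ge\nu^{1/3}$ and $\nu^{2/3}\le\theta_1\le\theta_{t-1}$. Since $\min\{1,l/K\}\le\nu^{2/3}(l/N)^{2/3}$, Lemma~\ref{down} gives
\begin{equation}\label{Yt}
\bar Y_t(l)\le(C_0+1)\,\theta_{t-1}\,(1+l/N)^{2/3}\qquad\text{for all }l\ge0 .
\end{equation}
For $s\ge0$ let $h_s=64^{s+1}N$. Let $\mathcal{A}_s$ be the set of nodes $n\in\Nodes_t$ for which $s$ is the smallest index with $h_s\ge1/P_n$. If $s\ge1$, each node of $\mathcal{A}_s$ has $P_n<64^{-s}/N$. As $\Nodes_t$ has at most $N$ elements, $\sum_{n\in\mathcal{A}_s}P_n\le64^{-s}$ for every $s\ge0$.

Apply Lemma~\ref{visit} with $h=h_s$ on $\mathcal{A}_s$, and then the Cauchy--Schwarz inequality. This yields
\[
\bar Z_t(l)\le20\sum_{s\ge0}8^{-s}\sqrt{\bar Y_t(l+h_s)} .
\]
We have $1+(l+h_s)/N\le65\cdot64^s(1+l/N)$ and $\sqrt{\theta_{t-1}}=\theta_t$. So \eqref{Yt} gives
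\[
\bar Z_t(l)\le20\cdot65^{1/3}\sqrt{C_0+1}\;\theta_t\,(1+l/N)^{1/3}\sum_{s\ge0}2^{-s}.
\]
Since $40\cdot65^{1/3}\sqrt{C_0+1}<C_0$, this proves \eqref{ind}.
\end{proof}

\medskip\noindent
\textbf{Proof of Theorem~\ref{upper}.} Take $c=16C_0^2=2^{34}$. By Lemma~\ref{gap} and the monotonicity of $L_k$,
\begin{equation}\label{mono}
R_k\le\bar\Delta_K\qquad\text{for all }K\ge1\text{ and }k\ge2K .
\end{equation}
For (i), it thus suffices to show that \eqref{K} implies $\bar\Delta_K\le\eps$. We use induction on $\lceil\log_4(1/\eps)\rceil$.

Let $R=\min\{1,4\eps\}$. We first check that $R_K\le R$. If $\eps\ge1/4$, this holds because $\Q_*-L_0\le\sup(\Q_2-\Q_2^0)\le1$. If $\eps<1/4$, the integer $\lfloor K/2\rfloor\ge K/4$ satisfies \eqref{K} for the accuracy $4\eps$. The induction hypothesis and \eqref{mono} then give $R_K\le4\eps$.

By \eqref{K}, $\nu^{1/(q-1)}\le\eps/c\le R$, so Lemma~\ref{window} applies. As $q\ge2$,
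\[
\theta_{T-1}=(\nu R)^{1/q}\le\big(4\eps\,(\eps/c)^{q-1}\big)^{1/q}\le\frac{2\eps}{\sqrt c}=\frac{\eps}{2C_0}\le\frac12 .
\]
Because $\theta_{t-1}=\theta_t^2$, it follows that $\sum_t\theta_t\le2\theta_{T-1}$. Hence $\bar\Delta_K\le\eps$, which proves (i).

On the event $\tau\ge2K$, the average of $\Delta_k$ over $K\le k<2K$ exceeds $2\eps$. By (i) and Markov's inequality, this event has probability at most $1/2$. Given the first $2sK$ samples, the rest of the run is a new run started from the models $\Q_t^{2sK}$, and it satisfies (H3) with the same constants. Applying the same bound to it gives $\mathbb{P}(\tau\ge2(s+1)K)\le\frac12\mathbb{P}(\tau\ge2sK)$. This proves the tail estimate in (ii), and $\E[\tau]\le2K\sum_{s\ge0}2^{-s}=4K$. \hfill$\square$

\end{document}
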